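\documentclass[a4paper]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathcal B}
\newcommand{\Ot}{\widetilde O}
\newcommand{\ft}{\tilde f}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Poll}{\textsc{Poll}}

\title{Switching Between Models and Direct Search on Nonsmooth Problems,\\ with Polylogarithmic Dependence on the Lipschitz Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of a nonsmooth, nonconvex function from inexact values. Let $f:\R^n\to\R$ be $L$-Lipschitz with $L$ known, and let $F$ bound the initial optimality gap. Goldstein's conceptual method reaches a $(\delta,\eps)$-stationary point in $F/(\delta\eps)$ steps. Previous implementations for general Lipschitz functions pay a power of $L/\eps$ per step, even with gradients. We give a randomized direct search that pays a polynomial in $n$ and $\log(L/\eps)$. With high probability, it finds a $(\delta,\eps)$-stationary point in $\Ot(n^5+n^6F/(\delta\eps))$ evaluations, and it tolerates adversarial errors of size $\delta\eps/\Ot(n^2)$. No bound that is polynomial in $n$ and $\log(L/\eps)$ can have a smaller power of $F/(\delta\eps)$.

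We then make this search the fallback of a model-based trust region method. If $f$ belongs to a known class of pseudo-dimension $V$, such as the ReLU networks of a given architecture, the switching method needs only $\Ot(n^6V)$ evaluations. If $f$ is a continuous selection of $q$ unobserved functions with bounded derivatives of order $s$, then for fixed $n,q,s$ it attains the smooth rate $\Ot(\eps^{-s/(s-1)})$ with $\delta$ of order $\eps^{1/(s-1)}$, up to logarithms. These last two bounds count evaluations only, and the model subproblems may be very expensive.
\end{abstract}

\section{Introduction}

Derivative-free optimization (DFO) deals with objectives that are available only through a simulation or a training run. Such objectives often contain maxima, absolute values and thresholds, and their values carry numerical error. Model-based trust region (TR) methods fit a surrogate and minimize it near the current point. They use evaluations economically, but their standard theory needs smoothness~\cite{CSV}. Direct search (DS) methods poll nearby points and accept an improvement. With dense sets of directions they retain asymptotic guarantees on Lipschitz functions~\cite{AD}, but they can be very slow.

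Li and Kannan~\cite{LK} proposed to switch to DS after an unsuccessful TR step, and to return the point found by DS to the model. Their aim was a method that is fast where the model is good and reliable where it is not. Their analysis is asymptotic and assumes a Lipschitz gradient. It leaves open whether switching can be efficient on the nonsmooth and noisy problems that motivate it.

The usual target for complexity bounds on such problems is a $(\delta,\eps)$-stationary point: some convex combination of subgradients taken within distance $\delta$ has norm at most $\eps$. At any other point, a step of length $\delta$ decreases $f$ by $\delta\eps$~\cite{Gold}. The difficulty is to find that step. Randomized first-order methods do so with $\Ot(L^2/\eps^2)$ gradients~\cite{Zhang,DDLPY}. The cutting plane method of Davis, Drusvyatskiy, Lee, Padmanabhan and Ye~\cite{DDLPY} needs $\Ot(nL/\eps)$ gradients, and becomes polylogarithmic in $1/\eps$ if $f$ is weakly convex. With values only, the best total known to us is the $O(nL^2F/(\delta\eps^3))$ of Kornowski and Shamir~\cite{KS}. Bounds for DS involve the probability of hitting a spherical cap of descent directions~\cite{PRS}, which is of order $(\eps/L)^{n-1}$ in the worst case.

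\paragraph{Key Motivation:}
A failed poll carries information. Some poll points are slightly worse than the incumbent and others are much worse, and this reveals the shape of a sublevel set. At a nonstationary point that set contains a tube along a descent direction, although the tube may be extremely thin. We fit a quadratic model to the outcomes of each poll, and use it to move and stretch the polling ellipsoid until it fills the tube. The width of the tube then enters the cost only through its logarithm.

Such a poll also supplies what a global surrogate lacks. When it is applied at a minimizer of the surrogate, it either indicates stationarity or finds a point at which the surrogate is wrong. The number of switches is therefore controlled by the number of mistakes that the surrogate can make.

\paragraph{Contributions:}
All upper bounds below hold with high probability, for a known Lipschitz constant and sufficiently small evaluation errors.
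\begin{itemize}
\item We construct a poll that, at any point that is not $(\delta,\eps)$-stationary, finds a decrease of $\delta\eps/\Ot(n)$ with $\Ot(n^5)$ evaluations (Theorem~\ref{thm:poll}). It compares values with thresholds and uses polynomial arithmetic.
\item We obtain a TR--DS method that needs $\Ot(n^5+n^6F/(\delta\eps))$ evaluations on every Lipschitz function that is bounded below, whatever its models are. With accurate models it needs fewer (Theorem~\ref{thm:main}).
\item We derive a bound polylogarithmic in $1/\delta$ and $1/\eps$ for known classes of finite pseudo-dimension, and smooth rates for piecewise smooth functions in fixed dimension. We also obtain nearly linear local convergence under the gradient inequality of Davis and Jiang~\cite{DJ} (Corollaries~\ref{cor:pdim}--\ref{cor:local}).
\item We show that the factor $F/(\delta\eps)$ and the order $\delta\eps$ of the admissible error cannot be improved, in the sense of Propositions~\ref{prop:lower} and~\ref{prop:noise}.
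\end{itemize}

Table~\ref{tab:compare} compares the bounds. To our knowledge, the rate $F/(\delta\eps)$ with overhead polynomial in $n$ and $\log(L/\eps)$ was not known for general Lipschitz functions, even with exact gradients. The price is a high power of $n$. Up to logarithms, we improve on~\cite{KS} when $L/\eps\gg n^{5/2}$, and on~\cite{DDLPY} when $L/\eps\gg n^5$.

\begin{table}[h]
\centering
\caption{Oracle calls needed for a $(\delta,\eps)$-stationary point when $F\ge\delta\eps$, up to logarithms.}
\label{tab:compare}
\small
\begin{tabular}{l|l|l|l}
\hline
\textbf{Method} & \textbf{Lipschitz objective} & \textbf{Oracle} & \textbf{Calls}\\
\hline
Gradient sampling~\cite{Zhang,DDLPY} & general & values and gradients & $L^2F/(\delta\eps^3)$\\
Cutting planes~\cite{DDLPY} & general & values and gradients & $nLF/(\delta\eps^2)$\\
Cutting planes~\cite{DDLPY} & weakly convex & values and gradients & $nF/(\delta\eps)$\\
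Smoothing~\cite{KS} & general & values of Lipschitz samples & $nL^2F/(\delta\eps^3)$\\
\hline
Theorem~\ref{thm:main} & general & inexact values & $n^6F/(\delta\eps)$\\
Corollary~\ref{cor:pdim} & known class, pseudo-dimension $V$ & inexact values & $n^6V$\\
\hline
\end{tabular}
\end{table}

Several ingredients have earlier sources. Enlarging a Gaussian while maintaining its acceptance probability is the idea of Gaussian adaptation~\cite{KT}. Related updates appear in evolution strategies~\cite{HO} and in relative entropy search~\cite{MORE}. The closest analysis is that of Lee and Valiant~\cite{LV}, who differentiate a Gaussian average in its mean and its width to minimize star-convex functions. Our TR phase combines the search--poll structure of~\cite{Booker} with the halving algorithm~\cite{Lit}. Goldberg and Roth~\cite{GR} used halving to find equilibria of concisely represented games with few queries. Dong, Yang and Ma~\cite{DYM} used an online learner to find local maxima of smooth rewards, at a cost polynomial in $1/\eps$. The main new step here is Lemma~\ref{lem:key}, which needs neither convexity nor smoothness.

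Section~\ref{sec:setup} gives the definitions, and Section~\ref{sec:alg} states the algorithm. Section~\ref{sec:conv} contains its analysis. Section~\ref{sec:app} treats structured objectives and lower bounds, and Section~\ref{sec:concl} concludes.

\section{Problem setup and basic definitions}\label{sec:setup}

We consider $\min_{x\in\R^n}f(x)$, starting from a point $x_0$. An evaluation at $x$ returns an approximation $\ft(x)$, which is recorded. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Ball(x,\delta)$ for the closed ball. Unless stated otherwise, $\Ot$ hides polynomial factors in $\log(3nL/\eps)$, $\log(2+F/(\delta\eps))$ and $\log(2/p)$, where $p$ is the failure probability.

\subsection{Stationarity}

\begin{definition}
Let $\partial f$ denote the Clarke subdifferential, and let $\partial_\delta f(x)$ be the convex hull of $\bigcup_{y\in\Ball(x,\delta)}\partial f(y)$. The point $x$ is \textbf{$(\delta,\eps)$-stationary} if $\dist(0,\partial_\delta f(x))\le\eps$.
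\end{definition}

The following observation is due to Goldstein~\cite{Gold}.

\begin{lemma}\label{lem:gold}
If $f$ is Lipschitz and $x$ is not $(\delta,\eps)$-stationary, then there is a unit vector $w$ such that
\begin{equation}\label{eq:mono}
f(y+tw)\le f(y)-\eps t\qquad\text{whenever } t\ge0\text{ and } y,\;y+tw\in\Ball(x,\delta).
\end{equation}
\end{lemma}

\begin{proof}
Let $g^*$ be the shortest element of the compact convex set $\partial_\delta f(x)$, and put $w=-g^*/\|g^*\|$. Every $g\in\partial_\delta f(x)$ satisfies $g^Tw\le-\|g^*\|<-\eps$. Apply Lebourg's mean value theorem.
\end{proof}

\subsection{Direct Search}

A classical poll evaluates $f$ along directions chosen in advance. Consider
\[
f(y)=L\|y-(w^Ty)w\|-2\eps\, w^Ty
\]
near the origin, with $w$ a uniformly random unit vector. The origin is not $(\delta,\eps)$-stationary. However, the descent directions make an angle of less than $\arctan(2\eps/L)$ with $w$, so a given direction succeeds with probability at most $(2\eps/L)^{n-1}$. An efficient poll must therefore learn from its failures.

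\subsection{Trust Region Models}

Quadratics cannot represent kinks, so we allow more general models. Fix a trust region radius $\Delta$.

\begin{definition}
A \textbf{dictionary rule} with $D$ bits assigns to each center $c$ and recorded value $\ft(c)$ a set $\mathcal M(c)$ of at most $2^D$ continuous functions on $\Ball(c,\Delta)$ that vanish at $c$. The rule is \textbf{$\theta$-accurate} for $f$ if, for every center and every admissible recorded value, some $h\in\mathcal M(c)$ satisfies $|f(y)-f(c)-h(y)|\le\theta$ on $\Ball(c,\Delta)$.
\end{definition}

The \textbf{pseudo-dimension} of a class $\mathcal G$ of real functions is the VC dimension of the sets $\{(y,t):\psi(y)\ge t\}$, $\psi\in\mathcal G$. If it equals $V$, then by Sauer's lemma these sets induce at most $(N+1)^V$ patterns on any $N$ pairs $(y,t)$. Every semialgebraic family of functions has finite pseudo-dimension~\cite[Chapter 5]{vdD}. ReLU networks with a fixed architecture of $W$ parameters and depth $d$ have pseudo-dimension $O(Wd\log W)$~\cite{BHLM}.

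\section{Algorithm}\label{sec:alg}

Given $\delta>0$ and $0<\eps\le L$, set $\Lambda=\log(3nL/\eps)$ and
\begin{equation}\label{eq:par}
\lambda=\frac1{200n\Lambda},\quad K=\sqrt{8\log(1/\lambda)},\quad \gamma=\frac{\lambda}{16K},\quad \ell_0=\frac{\lambda}{32K^2},\quad \tau=\frac{\delta\eps\ell_0}{3},\quad r=\frac{\tau}{4\sqrt nL\delta}.
\end{equation}
Here $\tau=\delta\eps/\Ot(n)$ is the decrease that the poll seeks. Since $\lambda\le1/200$, we have
\begin{equation}\label{eq:facts}
K\ge6,\qquad 24K\lambda\le1,\qquad e^{-K^2/4}=\lambda^2 .
\end{equation}
For a failure probability $p\in(0,1)$, the poll runs for at most $T$ rounds of $M$ points, where
\[
T=\lceil16/\gamma^2\rceil+1,\qquad M=\big\lceil C_0\gamma^{-2}\big(n+\log(T/p)\big)\big\rceil ,
\]
and $C_0$ is an absolute constant fixed in Lemma~\ref{lem:est}.

\paragraph{Ellipsoidal Poll:}
Algorithm~\ref{alg:poll} draws its directions from a Gaussian with mean $a$ and covariance $BB^T$. It starts at a scale so small that most poll points are almost as good as $x$. Each point is labelled according to whether it is almost as good. The quantities $\hat g$ and $\hat H$ are the coefficients of a quadratic model of these labels, with a reward for volume and a penalty for size. If the model has a slope, the ellipsoid moves. Otherwise it is stretched.

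\begin{algorithm}[htbp]
\caption{$\Poll(x,p)$}\label{alg:poll}
\begin{algorithmic}[1]
\State $a\gets0$, $B\gets rI$
\For{$j=1,\dots,T$}
\State Draw independent $z_i\sim N(0,I)$ and $U_i\sim\mathrm{Unif}[0,1]$, and set $d_i=a+Bz_i$, for $i=1,\dots,M$
\State Evaluate $y_i=x+\delta d_i$ for each $i$ with $\|d_i\|\le1$
\State \textbf{if} an evaluated point has $\ft(y_i)\le\ft(x)-3\tau/2$ \textbf{then return} $y_i$
\State Set $\tilde b_i=1$ if $\|d_i\|\le1$ and $\ft(y_i)\le\ft(x)+\tau U_i$, and $\tilde b_i=0$ otherwise
\State $\hat g\gets\frac1M\sum_i\tilde b_iz_i-8K^2B^Ta$
\State $\hat H\gets\frac1M\sum_i\tilde b_i(z_iz_i^T-I)+\lambda I-8K^2B^TB$
\If{$\|\hat g\|\ge\gamma$}
\State $a\gets a+(\gamma/8)B\hat g/\|\hat g\|$ \Comment{Move}
\Else
\State $B\gets B(I+\gamma vv^T)$, with $v$ a unit eigenvector for $\lambda_{\max}(\hat H)$ \Comment{Stretch}
\EndIf
\EndFor
\State \Return failure
\end{algorithmic}
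\end{algorithm}

\paragraph{Switching Method:}
Algorithm~\ref{alg:main} keeps a center $c$ and the set $\mathcal V$ of dictionary members that agree with the data. Its model is their pointwise median, taken to be the lower one when $|\mathcal V|$ is even. This model is continuous and vanishes at $c$. As in~\cite{LK}, an unsuccessful TR step triggers DS, and the result is passed back to the model. We poll at the rejected trial point, and we do not cap the number of switches. A second poll at the best point protects against a poor dictionary. With empty dictionaries, the method is a pure direct search.

\begin{algorithm}[htbp]
\caption{Trust region method with ellipsoidal polls (TR--DS)}\label{alg:main}
\textbf{Input:} $x_0$, $L$, $\delta$, $\eps$, $p$, a radius $\Delta\ge3\delta$ and a dictionary rule.
\begin{algorithmic}[1]
\State Evaluate $x_0$. Set $c\gets x_0$, $\mathcal V\gets\mathcal M(c)$ and $\kappa\gets\tau/(2\delta)$
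\For{$k=1,2,\dots$}
\If{$\mathcal V\ne\emptyset$} \Comment{TR phase}
\State Let $m$ be the pointwise median of $\mathcal V$
\State Evaluate a minimizer $\hat x$ of $m(y)+\kappa\|y-c\|$ over $\Ball(c,\Delta)$
\If{$\ft(\hat x)\le\ft(c)-\kappa\Delta/2$} \Comment{Successful step}
\State $c\gets\hat x$, $\mathcal V\gets\mathcal M(c)$
\Else \Comment{Switch to DS}
\State $\hat y\gets\Poll(\hat x,p/(4k^2))$; on failure, \Return $\hat x$
\State Delete each $h\in\mathcal V$ with $|\ft(y)-\ft(c)-h(y)|>\tau/4$ at some $y\in\{\hat x,\hat y\}\cap\Ball(c,\Delta)$
\EndIf
\EndIf
\State Let $x_k$ be a point with the lowest recorded value \Comment{Safeguard}
\State Call $\Poll(x_k,p/(4k^2))$; on failure, \Return $x_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}\label{sec:conv}

We first show that the poll increases a bounded potential until the ellipsoid is long in a descent direction. We then count the iterations of the switching method.

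\subsection{Preliminaries and Assumptions}

\begin{assumption}[Lipschitz Objective]\label{ass:lip}
The function $f:\R^n\to\R$ is $L$-Lipschitz, and $f(x_0)-\inf f\le F<\infty$.
\end{assumption}

\begin{assumption}[Bounded Errors]\label{ass:noise}
Every evaluation satisfies $|\ft(y)-f(y)|\le\eta$, where
\[
\eta\le\eta_0:=\gamma\tau/16=\delta\eps/\Ot(n^2).
\]
The errors may depend arbitrarily on $f$ and on all random draws made so far.
\end{assumption}

In particular, $\eta\le\tau/100$. Until the end of Section~\ref{sec:pollan}, fix a point $x$ that is not $(\delta,\eps)$-stationary, and let $w$ be given by Lemma~\ref{lem:gold}. Define $u:\R^n\to[0,1]$ by
\[
u(d)=\begin{cases}\Pr\big(f(x+\delta d)\le f(x)+\tau U\big),&\|d\|\le1,\\ 0,&\|d\|>1,\end{cases}
\]
where $U$ is uniform on $[0,1]$. By~\eqref{eq:mono}, $u$ is nondecreasing in the direction $w$ inside the unit ball.

For a state $(a,B)$ with $\det B>0$, let $z\sim N(0,I)$ and $d=a+Bz$. Put
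\begin{align*}
P(a,B)&=\E\,u(d), & \Phi(a,B)&=P(a,B)+\lambda\log\det B-4K^2\big(\|a\|^2+\|B\|_F^2\big),\\
g&=\E[u(d)z]-8K^2B^Ta, & H&=\E[u(d)(zz^T-I)]+\lambda I-8K^2B^TB.
\end{align*}

\begin{lemma}[Range of the Potential]\label{lem:range}
We have $\Phi(0,rI)\ge1/2$, and $\Phi\le1$ at every state. If $\Phi(a,B)\ge1/2$, then
\[
P(a,B)\ge\tfrac12,\qquad \|a\|\le\tfrac1{2K},\qquad\|B\|_F\le\tfrac1{2K},\qquad \Pr(\|d\|>1)\le\lambda^4 .
\]
\end{lemma}

\begin{proof}
Since $L\delta\ge\tau$, the bound $u(d)\ge1-L\delta\|d\|/\tau$ holds for all $d$. Hence $P(0,rI)\ge1-L\delta r\sqrt n/\tau=3/4$. By~\eqref{eq:par} and~\eqref{eq:facts},
\[
1/r=384\sqrt n\,(L/\eps)K^2/\lambda\le\sqrt n\,(L/\eps)\lambda^{-3}.
\]
Thus $\log(1/r)\le\Lambda+3\log(200n\Lambda)\le23\Lambda$, and so $\lambda n\log(1/r)\le1/8$. Also $4K^2nr^2\le1/8$. This gives $\Phi(0,rI)\ge1/2$.

Applying $\log\sigma\le\sigma^2/2$ to the singular values of $B$ gives
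\[
\Phi(a,B)\le P(a,B)-2K^2\big(\|a\|^2+\|B\|_F^2\big).
\]
As $P\le1$, all remaining claims except the last follow. For the last, Gaussian concentration shows that $\|Bz\|\le\|B\|_F+K\|B\|$ outside an event of probability $e^{-K^2/2}=\lambda^4$. In that case $\|d\|\le1/K+1/2\le1$.
\end{proof}

\subsection{Analysis of the Poll}\label{sec:pollan}

The next estimates use only that $u$ takes values in $[0,1]$. Their constants do not depend on $L$ or on the conditioning of $B$.

\begin{lemma}[Moving and Stretching]\label{lem:taylor}
Suppose $\Phi(a,B)\ge1/2$. For every unit vector $v$ and every $\alpha\ge0$,
\begin{align}
\Phi(a+\alpha Bv,B)&\ge\Phi(a,B)+\alpha\,g^Tv-2\alpha^2,\label{eq:move}\\
\Phi\big(a,B(I+\alpha vv^T)\big)&\ge\Phi(a,B)+\alpha\,v^THv-3\alpha^2.\label{eq:stretch}
\end{align}
\end{lemma}

\begin{proof}
Let $\xi=v^Tz$. We differentiate the Gaussian density with respect to $\alpha$. Below, $u$ is evaluated at a sample from the Gaussian with parameter $\alpha$.

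For the move, the first two derivatives of $P$ are $\E[u\xi]$ and $\E[u(\xi^2-1)]$. For the stretch, they are
\[
(1+\alpha)^{-1}\E[u(\xi^2-1)]\qquad\text{and}\qquad(1+\alpha)^{-2}\E[u(\xi^4-5\xi^2+2)].
\]
The polynomials $\xi^2-1$ and $\xi^4-5\xi^2+2$ have mean zero and variances $2$ and $26$. Since $|u-1/2|\le1/2$, the second derivatives are at most $\sqrt2/2$ and $\sqrt{26}/2$ in absolute value. The Taylor remainders of $P$ are therefore at most $0.4\alpha^2$ and $1.3\alpha^2$.

The move increases $\|a\|^2$ by $2\alpha a^TBv+\alpha^2\|Bv\|^2$. The stretch increases $\|B\|_F^2$ by $(2\alpha+\alpha^2)\|Bv\|^2$, and increases $\log\det B$ by $\log(1+\alpha)\ge\alpha-\alpha^2/2$. By Lemma~\ref{lem:range}, $4K^2\|Bv\|^2\le1$. Collecting terms proves both inequalities.
\end{proof}

Let $\ell=1/\|B^{-1}w\|$. This is the radius of the ellipsoid $B\,\Ball(0,1)$ in the direction $w$. The following lemma says that a short ellipsoid can always be improved, and that a long one produces descent.

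\begin{lemma}[Progress or Descent]\label{lem:key}
Suppose $\Phi(a,B)\ge1/2$.
\begin{enumerate}
\item[(i)] If $\ell\le\ell_0$ and $\|g\|\le2\gamma$, then $\lambda_{\max}(H)\ge\lambda/2$.
\item[(ii)] If $\ell>\ell_0$, then with probability at least $1/10$ we have $\|d\|\le1$ and $f(x+\delta d)\le f(x)-2\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $v=\ell B^{-1}w$, so that $\|v\|=1$ and $Bv=\ell w$. Put $\xi=v^Tz$, and let $\varphi$ be the standard normal density. For every real $t$,
\[
\E\big[\mathbf 1_{\{\xi\ge t\}}(\xi^2-1+K\xi)\big]=(t+K)\varphi(t)\ge-K\varphi(K).
\]
Indeed, the middle expression is nonnegative for $t\ge-K$, and $|t|\varphi(t)\le K\varphi(K)$ for $t<-K$. Up to a null set, a nondecreasing function with values in $[0,1]$ is a constant plus a mixture of such indicators, with total mass at most one. The same lower bound therefore holds for every such function of $\xi$.

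Define $\bar u(d)=\sup_{t\ge0}u(d-tw)$. This function is nondecreasing along $w$ on all of $\R^n$, and it equals $u$ on the unit ball. Conditionally on the component of $z$ orthogonal to $v$, the value $\bar u(d)$ is a nondecreasing function of $\xi$. Hence
\[
\E[\bar u(d)(\xi^2-1+K\xi)]\ge-K\varphi(K).
\]
By Cauchy--Schwarz and Lemma~\ref{lem:range}, replacing $\bar u$ by $u$ changes the left side by at most $\lambda^2\sqrt{K^2+2}$. Using~\eqref{eq:facts}, we obtain
\begin{equation}\label{eq:hermite}
\E[u(d)(\xi^2-1)]\ge-K\,\E[u(d)\xi]-2K\lambda^2\ge-K\,\E[u(d)\xi]-\lambda/12 .
\end{equation}
By the definition of $g$,
\[
\E[u(d)\xi]=g^Tv+8K^2\ell\,a^Tw\le2\gamma+4K\ell_0 .
\]
Substituting this in~\eqref{eq:hermite} gives
\[
v^THv\ge\lambda-8K^2\ell_0^2-2K\gamma-4K^2\ell_0-\frac\lambda{12}\ge\lambda-\frac{3\lambda}8-\frac\lambda{12}\ge\frac\lambda2 .
\]

(ii) Let $A=\{u>0\}$. Then $\Pr(d\in A)\ge P(a,B)\ge1/2$. The laws of $d$ and $d-\ell_0w$ are Gaussians with a common covariance, at Mahalanobis distance $\ell_0/\ell\le1$. Their total variation distance is at most that between $N(0,1)$ and $N(1,1)$, which is below $0.39$. Thus, with probability at least $0.11-\lambda^4\ge0.1$, both $d-\ell_0w\in A$ and $\|d\|\le1$ hold. On this event,~\eqref{eq:mono} gives
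\[
f(x+\delta d)\le f\big(x+\delta(d-\ell_0w)\big)-\eps\delta\ell_0<f(x)+\tau-3\tau.\qedhere
\]
\end{proof}

\begin{lemma}[Accuracy of the Quadratic Model]\label{lem:est}
For a sufficiently large absolute constant $C_0$, we have $0.9^M\le p/2$. Moreover, conditionally on the past, each round satisfies
\begin{equation}\label{eq:acc}
\|\hat g-g\|\le\gamma/2\qquad\text{and}\qquad\|\hat H-H\|\le\gamma
\end{equation}
with probability at least $1-p/(2T)$.
\end{lemma}

\begin{proof}
The first claim is immediate. Put $W_i=(1,z_i)\in\R^{n+1}$. Let $b_i$ be the label that exact values would produce. Let $\chi_i$ be the indicator of $|f(x+\delta d_i)-f(x)-\tau U_i|\le2\eta$. The triples $(z_i,b_i,\chi_i)$ are independent and identically distributed. Whatever the errors are,
\[
|\tilde b_i-b_i|\le\chi_i,\qquad \E[b_i\mid z_i]=u(d_i),\qquad \E[\chi_i\mid z_i]\le4\eta/\tau\le\gamma/4 .
\]
For a unit vector $e$, the variables $b_i(e^TW_i)^2$ and $\chi_i(e^TW_i)^2$ have subexponential norms bounded by an absolute constant. We apply Bernstein's inequality on a $1/4$-net of the sphere with at most $9^{n+1}$ points~\cite[Theorem 2.8.1 and Section 4.4]{Ver}. It shows that both matrices
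\[
\tfrac1M\textstyle\sum_ib_iW_iW_i^T\qquad\text{and}\qquad\tfrac1M\sum_i\chi_iW_iW_i^T
\]
are within $\gamma/8$ of their means, except with probability $4\cdot9^{n+1}e^{-c_0M\gamma^2}$. Here $c_0>0$ is absolute, so this probability is at most $p/(2T)$ for large $C_0$.

Since $\E[W_iW_i^T]=I$, the second matrix then has norm at most $3\gamma/8$. It dominates $\pm\frac1M\sum_i(\tilde b_i-b_i)W_iW_i^T$ in the semidefinite order. Therefore
\[
\Big\|\tfrac1M\textstyle\sum_i\tilde b_iW_iW_i^T-\E[u(d_1)W_1W_1^T]\Big\|\le\gamma/2 .
\]
The vector $\hat g-g$ is the off-diagonal block of this difference. The matrix $\hat H-H$ is its lower diagonal block minus its first entry times $I$. This proves~\eqref{eq:acc}.
\end{proof}

\begin{theorem}\label{thm:poll}
Suppose Assumptions~\ref{ass:lip} and~\ref{ass:noise} hold. A call $\Poll(x,p)$ makes at most $TM=\Ot(n^5)$ evaluations, all in $\Ball(x,\delta)$. Any point $y$ that it returns satisfies
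\[
\ft(y)\le\ft(x)-3\tau/2\qquad\text{and}\qquad f(y)\le f(x)-\tau .
\]
If $x$ is not $(\delta,\eps)$-stationary, the call fails with probability at most $p$.
\end{theorem}

\begin{proof}
The first two claims follow from $1/\gamma=\Ot(n)$ and $2\eta\le\tau/2$.

Suppose that $x$ is not $(\delta,\eps)$-stationary. Consider a round that starts with $\Phi\ge1/2$ and $\ell\le\ell_0$, satisfies~\eqref{eq:acc}, and returns no point. There are two cases.
\begin{itemize}
\item \textbf{Move.} Here $g^T\hat g/\|\hat g\|\ge\gamma/2$. By~\eqref{eq:move} with $\alpha=\gamma/8$, the potential increases by at least $\gamma^2/16-\gamma^2/32=\gamma^2/32$.
\item \textbf{Stretch.} Here $\|g\|\le2\gamma$. By Lemma~\ref{lem:key}(i), the chosen vector satisfies $v^THv\ge\lambda/2-2\gamma\ge\lambda/4$. Since $\lambda\ge96\gamma$, inequality~\eqref{eq:stretch} gives an increase of at least $\gamma\lambda/4-3\gamma^2\ge\gamma^2/32$.
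\end{itemize}
The potential starts at $1/2$ or more and never exceeds $1$, while $T\gamma^2/32>1/2$. Hence, if the call fails and every round satisfies~\eqref{eq:acc}, some round starts with $\Phi\ge1/2$ and $\ell>\ell_0$.

Whether a round is the first of this kind is determined before its points are drawn. By Lemma~\ref{lem:key}(ii), that round contains a point with $f(y_i)\le f(x)-2\tau$, except with probability $0.9^M\le p/2$. Such a point passes the return test. Adding the probability, at most $p/2$, that~\eqref{eq:acc} fails in some round completes the proof.
\end{proof}

\subsection{Analysis of the Switching Method}

\begin{lemma}[Every Switch Halves the Dictionary]\label{lem:halve}
Suppose Assumptions~\ref{ass:lip} and~\ref{ass:noise} hold. If a TR step is unsuccessful and the subsequent poll returns a point, then at least half of $\mathcal V$ is deleted. A member that is within $\tau/8$ of $f-f(c)$ on $\Ball(c,\Delta)$ is never deleted.
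\end{lemma}

\begin{proof}
The second claim follows from $\tau/8+2\eta\le\tau/4$.

For the first, put $e(y)=\ft(y)-\ft(c)-m(y)$. Suppose $|e(y)|>\tau/4$ at a tested point $y$. At least half of the members lie on the side of $m(y)$ opposite to the observation, counting ties, and all of them are deleted. We may therefore assume $|e(\hat x)|\le\tau/4$.

Comparing $\hat x$ with $c$ in the subproblem, and using that the step was unsuccessful, we get
\[
\kappa\|\hat x-c\|\le-m(\hat x)=e(\hat x)-\big(\ft(\hat x)-\ft(c)\big)<\tau/4+\kappa\Delta/2 .
\]
Thus $\|\hat x-c\|<(\delta+\Delta)/2\le\Delta-\delta$, and so $\hat y\in\Ball(c,\Delta)$. Comparing $\hat x$ with $\hat y$ in the subproblem gives $m(\hat y)\ge m(\hat x)-\kappa\delta=m(\hat x)-\tau/2$. Since $\ft(\hat y)\le\ft(\hat x)-3\tau/2$, it follows that $e(\hat y)\le e(\hat x)-\tau<-\tau/4$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:lip} and~\ref{ass:noise} hold. Algorithm~\ref{alg:main} terminates, and its output is $(\delta,\eps)$-stationary with probability at least $1-p$.
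\begin{enumerate}
\item[(a)] For every dictionary rule, including the empty one, the number of evaluations is
\[
\Ot\Big(n^5+\frac{n^6F}{\delta\eps}\Big).
\]
\item[(b)] If the rule has $D$ bits and is $\tau/8$-accurate for $f$, the number of evaluations is also
\[
\Ot\Big((D+1)\Big(n^5+\frac{n^6F}{\eps\Delta}\Big)\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The algorithm stops only at a point where a poll has failed. By Theorem~\ref{thm:poll}, the probability that a poll ever fails at a nonstationary point is at most $2\sum_kp/(4k^2)\le p$.

(a) Every nonterminal iteration lowers the best recorded value by at least $3\tau/2$. That value can decrease by at most $F+2\eta$ in total, so there are at most $2+F/\tau$ iterations. Each consists of at most one trial point and two polls, and so costs $\Ot(n^5)$ evaluations. Finally, $1/\tau=\Ot(n)/(\delta\eps)$.

(b) A successful TR step lowers $\ft(c)$ by at least $\tau\Delta/(4\delta)$. There are therefore at most $1+4\delta F/(\tau\Delta)$ successful steps. By Lemma~\ref{lem:halve}, $\mathcal V$ is never empty, and at most $D$ nonterminal unsuccessful steps occur at any one center. The number of iterations is thus at most
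\[
(D+1)\Big(2+\frac{4\delta F}{\tau\Delta}\Big).
\]
Since $\delta/\tau=\Ot(n)/\eps$, the bound follows.
\end{proof}

\section{Structured objectives and lower bounds}\label{sec:app}

\subsection{Model Classes}

In this subsection, $F$ is known to the algorithm.

\begin{lemma}\label{lem:dict}
Let $\mathcal G$ be a known class of pseudo-dimension at most $V$, where $V\ge1$. Suppose that on every ball of radius $\Delta$, the $L$-Lipschitz function $f$ is uniformly within $\tau/80$ of a member of $\mathcal G$. Then, under Assumption~\ref{ass:noise}, there is a $\tau/8$-accurate dictionary rule with $D=O(nV\log(L\Delta/\tau))$ bits. The rule depends on $f$ only through the recorded values at the centers.
\end{lemma}

\begin{proof}
Put $\theta=\tau/80$. Let $\mathcal L$ consist of the $L$-Lipschitz functions $h$ on $\Ball(c,\Delta)$ that satisfy $|h(c)-\ft(c)|\le\tau$ and lie within $\theta$ of some $\psi_h\in\mathcal G$. Then $f\in\mathcal L$.

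Take a $(\theta/L)$-net of the ball with at most $(1+2L\Delta/\theta)^n$ points. Take as levels the multiples of $\theta$ within $L\Delta+2\tau$ of $\ft(c)$. The pattern of $h$ records which inequalities $\psi_h(y)\ge t$ hold, over all net points $y$ and levels $t$. By Sauer's lemma, the logarithm of the number of patterns is $O(nV\log(L\Delta/\tau))$.

If $h$ and $h'$ have the same pattern, then $|\psi_h-\psi_{h'}|\le\theta$ on the net. Hence $|h-h'|\le3\theta$ on the net, and $|h-h'|\le5\theta$ on the ball. Choose one $h$ for each pattern, and put $h-h(c)$ in the dictionary. Its accuracy is $10\theta=\tau/8$.
\end{proof}

\begin{corollary}[Classes of Finite Pseudo-Dimension]\label{cor:pdim}
Suppose Assumptions~\ref{ass:lip} and~\ref{ass:noise} hold, and $f$ belongs to a known class of pseudo-dimension at most $V\ge1$. With a suitable radius and dictionary rule, TR--DS finds a $(\delta,\eps)$-stationary point with probability at least $1-p$ in $\Ot(n^6V)$ evaluations.
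\end{corollary}

\begin{proof}
Take $\Delta=3\delta+nF/\eps$ in Lemma~\ref{lem:dict} and Theorem~\ref{thm:main}(b).
\end{proof}

This bound is polylogarithmic in $1/\delta$ and $1/\eps$. It is uniform over the class and needs no growth or nondegeneracy condition. It applies to the Lipschitz members of any given semialgebraic family, with no bound on their coefficients. For ReLU networks it is polynomial in the number of parameters, although the number of linear pieces can be exponential.

Trust regions extend the result to nonparametric classes. A continuous function $f$ is a \emph{selection} of $f_1,\dots,f_q$ if $f(y)\in\{f_1(y),\dots,f_q(y)\}$ for every $y$.

\begin{corollary}[Piecewise Smooth Functions]\label{cor:pw}
Fix $n$, $q$ and $s\ge2$. Suppose Assumptions~\ref{ass:lip} and~\ref{ass:noise} hold, and $f$ is a continuous selection of $q$ unknown $C^s$ functions whose $s$-th derivatives have norm at most a known $A>0$. Let
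\[
\delta\le\delta_0:=\Big(\frac{\eps\ell_0}{480\cdot3^sqA}\Big)^{1/(s-1)}.
\]
With a suitable radius and dictionary rule, TR--DS finds a $(\delta,\eps)$-stationary point with probability at least $1-p$ in
\[
\Ot\Big(1+\frac F\eps\Big(\frac A{\delta\eps}\Big)^{1/s}\Big)
\]
evaluations, with constants depending on $n,q,s$. For $\delta=\delta_0$, this is $\Ot(1+FA^{1/(s-1)}\eps^{-s/(s-1)})$.
\end{corollary}

\begin{proof}
Set $\Delta=\min\{(\tau/(160qA))^{1/s},\,3\delta+F/\eps\}$. The condition $\delta\le\delta_0$ gives $\Delta\ge3\delta$. On $\Ball(c,\Delta)$, each $f_i$ is within $\omega=A\Delta^s$ of its Taylor polynomial $\pi_i$ of degree $s-1$.

Regard $c$, $\Delta$, $\omega$ and the coefficients of the $\pi_i$ as parameters. Take a cylindrical cell decomposition of the space of pairs (parameters, $y$), adapted to the conditions $\|y-c\|\le\Delta$ and $|\pi_i(y)-\pi_j(y)|\le2\omega$. It has finitely many cells, and their nonempty fibers over a parameter value are connected~\cite[Chapter 3]{vdD}.

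Consider one such fiber inside the ball. Join $i$ and $j$ if $|\pi_i-\pi_j|\le2\omega$ there, and call the connected components of this graph clusters. For each cluster, consider the points of the fiber at which $|f-\pi_i|\le\omega$ for some $i$ in the cluster. These sets are relatively closed and disjoint, and they cover the fiber. Hence one of them is the whole fiber. For any index $i$ in that cluster, $|f-\pi_i|\le2q\omega\le\tau/80$ throughout the fiber.

Let $\mathcal G$ consist of the functions obtained by fixing the parameters and assigning one of the polynomials to each cell. This is a finite union of semialgebraic families, so its pseudo-dimension is bounded in terms of $n,q,s$. Apply Lemma~\ref{lem:dict} and Theorem~\ref{thm:main}(b).
\end{proof}

The exponent $s/(s-1)$ is that of high-order methods for smooth functions~\cite{Birgin}, and for $s=2$ it is the classical $\eps^{-2}$. The algorithm observes neither the pieces nor the active index. By contrast, manifold sampling~\cite{LMZ} uses the components of a composite objective.

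\subsection{Local Convergence Without Models}

Davis and Jiang~\cite{DJ} introduced the following gradient inequality near a local minimizer $x^*$. There is a constant $\mu>0$ such that each nearby $x$ admits a radius $\sigma$ with
\begin{equation}\label{eq:gi}
\sigma\,\dist(0,\partial_\sigma f(x))\ge\mu\,\big(f(x)-f(x^*)\big).
\end{equation}
They proved that~\eqref{eq:gi} and quadratic growth hold at every local minimizer of almost every linear perturbation of a locally Lipschitz semialgebraic function. Their nearly linearly convergent method uses exact subgradients and further properties of the active manifold. For our poll,~\eqref{eq:gi} and inexact values suffice.

\begin{corollary}\label{cor:local}
Let $f$ be $L$-Lipschitz, and let $x^*$ minimize $f$ on $\Ball(x^*,2R)$. Suppose that
\[
S=\{x\in\Ball(x^*,2R):f(x)\le f(x_0)\}
\]
contains $x_0$ and lies in $\Ball(x^*,R)$. Suppose also that each $x\in S$ satisfies~\eqref{eq:gi} for some $\sigma\in(0,R]$, where $L$, $R$ and $\mu\in(0,1]$ are known. Let $0<\zeta\le LR$.

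Then $\Ot(n^6/\mu)$ evaluations, with errors up to $\mu\zeta/\Ot(n^2)$, suffice to find $x\in S$ with $f(x)-f(x^*)\le\zeta$, with probability at least $1-p$. Here $\Ot$ hides polynomial factors in $\log(3nLR/(\mu\zeta))$ and $\log(2/p)$.
\end{corollary}

\begin{proof}
Consider the pairs $(\delta,\eps)=(2^{-i}R,2^{-j}L)$ with $i,j\ge0$ and $\delta\eps\ge\mu\zeta/4$. There are $\Ot(1)$ of them. We require Assumption~\ref{ass:noise} for each, which gives the stated error bound.

A sweep calls $\Poll$ at the current point for every pair. It then moves to the returned point with the lowest recorded value, if there is one. A move decreases $f$ and has length at most $R$, so the iterates stay in $S$.

Suppose the current gap $G=f(x)-f(x^*)$ exceeds $\zeta$, and let $\sigma$ satisfy~\eqref{eq:gi}. Then $\mu G/\sigma\le L$. Hence one of the pairs satisfies
\[
\sigma/2<\delta\le\sigma,\qquad \mu G/(2\sigma)\le\eps<\mu G/\sigma .
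\]
For this pair, $\delta\eps\ge\mu G/4$ and $x$ is not $(\delta,\eps)$-stationary. Unless its poll fails, the sweep decreases $f$ by at least $3\tau/2-2\eta\ge\tau\ge\mu G/\Ot(n)$. The initial gap is at most $LR$, so $\Ot(n/\mu)$ sweeps suffice. Divide $p$ equally among the calls.
\end{proof}

\subsection{Lower Bounds}

The first construction is a hidden path argument in the tradition of Aldous~\cite{Aldous} and Vavasis~\cite{Vav}.

\begin{proposition}\label{prop:lower}
For an integer $N\ge1$, set
\[
n=\lceil\log_2N\rceil+3,\qquad F=240(N+3),\qquad L=6F,\qquad\delta=\tfrac1{10},\qquad\eps=\tfrac13 .
\]
For every randomized algorithm that makes at most $N$ exact evaluations, there is an $L$-Lipschitz function with $f(0)-\inf f=F$ on which it returns a $(\delta,\eps)$-stationary point with probability at most $1/2$.
\end{proposition}

\begin{proof}
Write points as $(t,y)\in\R\times\R^{n-1}$. Let $c_j=0$ for $j\le1$, and let $c_2,c_3,\dots$ be independent and uniform in $\Ball(0,12)\subset\R^{n-1}$. Let $c(t)$ be the piecewise linear path with $c(240j)=c_j$. It is $\frac1{10}$-Lipschitz. With $\rho=\|y-c(t)\|$, define
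\[
f_1=3F+|t|+\|y\|,\qquad f_2=3F\max\{\rho-1,0\}+|t-F|-F,\qquad f=\min\{f_1,f_2\}.
\]
Then $f$ is $L$-Lipschitz, $f(0)=0$ and $\inf f=-F$. Where $\rho\le2$, we have $f=f_2$. Where $\rho\ge3$, we have $f_2-f_1\ge3F(\rho-2)-2F-\rho-12>0$, so $f=f_1$.

We claim that a $(\delta,\eps)$-stationary point $(t_0,y_0)$ must satisfy $\rho_0\le3/2$ and $|t_0-F|\le1$, where $\rho_0$ is the value of $\rho$ there. Work on the ball of radius $1/5$ around the point. On this ball, $y-c(t)$ moves by at most $0.22$. If $\rho_0>3/4$, put $e=(y_0-c(t_0))/\rho_0$. Then $e^T(y-c(t))\ge0.95\rho$ on the ball, so $\rho$ decreases at rate at least $1/3$ along both vectors $(\pm1,-e/2)$. If the claimed conditions fail, one of four cases applies.
\begin{itemize}
\item If $\rho_0\le3/4$ and $|t_0-F|>1$, then $f=|t-F|-F$ is affine with slope one on the ball.
\item If $3/4<\rho_0\le3/2$ and $|t_0-F|>1$, then $f=f_2$. It decreases at rate at least $1$ along $(\operatorname{sign}(F-t_0),-e/2)$.
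\item If $\rho_0>3/2$ and $t_0\ge1$, then both $f_1$ and $f_2$ decrease at rate at least $1/2$ along $(-1,-e/2)$.
\item If $\rho_0>3/2$ and $t_0<1$, then $c(t)=0$ on the ball. Both functions decrease at rate at least $0.95$ along $(0,-e)$.
\end{itemize}
In each case, every element of $\partial_\delta f(t_0,y_0)$ has norm at least $1/\sqrt5>\eps$. This proves the claim.

Fix the random seed of the algorithm, and regard its output as query $N+1$. In a simulated run, answer query $i$ with $f$ if its first coordinate is at most $240(i+1)$, and with $f_1$ otherwise. Query $i$ then depends only on the $c_j$ with $j\le i$.

If its first coordinate $t$ exceeds $240(i+1)$, then $c(t)$ is a convex combination of two vertices that are independent of the query. One of them has weight at least $1/2$. Hence $\rho\le3$ has probability at most $(6/12)^{n-1}$. The probability that this happens for some $i$ is at most $(N+1)2^{1-n}\le1/2$.

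Otherwise, the simulated and true runs coincide, and the output has $t\le F-240$ or $\rho>3$. By the claim it is not stationary. Averaging over the seed and the path completes the proof.
\end{proof}

In this family, $F/(\delta\eps)$ is of order $N$, and Theorem~\ref{thm:main}(a) gives $N\log^{O(1)}N$ evaluations. Thus no bound of the form $(F/(\delta\eps))^{1-\beta}\operatorname{poly}(n,\log(L/\eps))$ with $\beta>0$ holds for all Lipschitz functions. The proposition does not address the regime in which $L/\eps$ is fixed.

\begin{proposition}\label{prop:noise}
Suppose $L\ge2\eps$ and errors of size $4\delta\eps$ are allowed. Then no algorithm finds a $(\delta,\eps)$-stationary point of every $L$-Lipschitz function that is bounded below with probability greater than $1/2$, however many evaluations it makes.
\end{proposition}

\begin{proof}
Let $t$ be the first coordinate. The functions $2\eps|t-2\delta|$ and $2\eps|t+2\delta|$ are both within $4\delta\eps$ of $2\eps|t|$, so they can produce identical answers. Their sets of $(\delta,\eps)$-stationary points are $\{|t-2\delta|\le\delta\}$ and $\{|t+2\delta|\le\delta\}$, which are disjoint.
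\end{proof}

\section{Conclusion and future research}\label{sec:concl}

A direct search that models the outcomes of its own polls attains Goldstein's rate on every Lipschitz function that is bounded below. The overhead is polynomial in the dimension and in logarithms, and errors of order $\delta\eps$ are tolerated up to similar factors. When this search is the fallback of a trust region method with an accurate dictionary, every switch that does not end the run halves the dictionary. This yields polylogarithmic evaluation counts for classes of finite pseudo-dimension, and smooth rates for piecewise smooth functions in fixed dimension.

The results are theoretical, and we report no experiments. The constants and the power $n^6$ have not been optimized, and the best power of $n$ is open. The poll runs in polynomial time, but the dictionaries can be exponentially large. It would be useful to identify classes for which a tractable learner can replace the median. Reusing the ellipsoid between successive polls is another natural way to reduce the cost.

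\end{document}
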